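# A Short Regret Proof for Thompson Sampling in Constrained Bandits

Claude

*Autonomous unpublished manuscript*

**Keywords:** Thompson Sampling, Bandits with Knapsacks, Regret Analysis.

## Summary

Deb, Ghavamzadeh & Banerjee (2025) introduced `LinCBwK-TS`, a Thompson Sampling algorithm for linear contextual bandits with knapsacks. We give a short proof of their main result, the regret bound in their Theorem 3.1, including its logarithmic factors. The only results quoted are the least-squares confidence ellipsoid and the Azuma–Hoeffding inequality.

## Contribution(s)

1. We prove the regret bound for `LinCBwK-TS` without using any earlier analysis of Thompson Sampling or of knapsacks.
   **Context:** The original proof adapts the saturated-arm analysis of Agrawal & Goyal (2013) and quotes a lemma of Agrawal & Devanur (2016).
2. We derive the companion bound for conservative bandits from the same one-round lemma, after correcting the safety test.
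   **Context:** The original test can violate the performance constraint in the first round.

## Abstract

If an arm wins a comparison of noisy scores, then its error is at least the error of any other arm minus that arm's gap. We use this inequality twice. First, it bounds the regret of Thompson Sampling by the total overestimate $\Gamma$ of the played arms. Second, it bounds $\Gamma$ by $\Gamma/2$ plus terms that telescope. This proves the regret bound $\mathcal O\big((\frac{\mathrm{OPT}}B+1)m\sqrt{T\log(dT/\delta)\log(TK)}\big)$ for linear contextual bandits with knapsacks.

## 1 Introduction

In a contextual bandit with knapsacks, each action earns a reward and consumes resources, and play ends when a resource runs out. The primal-dual method prices the resources and plays the arm with the best estimated net reward. Deb et al. (2025) obtain the estimates by Thompson Sampling (TS). All numbering and comments below refer to the review version of their paper.

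Their proof defines four good events and divides the arms into saturated and unsaturated ones. It then appeals to several lemmas of Agrawal & Goyal (2013) and to the proof of that paper's main theorem. That theorem has three factors under the square root, $\min\{m,\log K\}\log T\log(T/\delta)$, while the knapsack theorem has two. We found no step that accounts for the difference, so a proof of the stated rate must also save a logarithm.

This paper contains two results.

1. **Knapsacks (Theorem 3.1).** Two short lemmas replace the original argument and give the rate $\tilde{\mathcal O}\big((\frac{\mathrm{OPT}}B+1)m\sqrt T\big)$. A second use of the first lemma saves the logarithm.
2. **Conservative bandits (Theorem 4.1).** The first lemma also gives the conservative rate, provided safety is tested before sampling.

## 2 Related Work

**Contextual Bandits.** The use of Gaussian anti-concentration at a single arm comes from Agrawal & Goyal (2013). Abeille & Lazaric (2017) replaced saturated arms by convexity. Lee & Oh (2024) shortened that argument with Markov's inequality, a device we also use. As stated, these two analyses give $m^{3/2}\sqrt T$, which is too large here. Hamidi & Bayati (2020) analyze TS through optimism in expectation, which is close in spirit to Lemma 3.1(i). Kitamura et al. (2026) obtain a short $m^{3/2}\sqrt T$ analysis by changing the algorithm.

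The logarithm in the elliptical potential lemma cannot be removed for arbitrary feature sequences (Li et al., 2019). Gopalan (2027) avoids it for new sampling algorithms on a fixed action set without constraints. He uses doubling stages and a Gaussian potential built from a maximum of noise minus gap, like $M$ in Appendix A. That is the closest work to our Steps 3 and 4.

**Constrained Bandits.** Bandits with knapsacks are due to Badanidiyuru et al. (2013). The linear model, the scale $Z$ and the stopping argument in Lemma 3.2 are from Agrawal & Devanur (2016). Comparing against the average dual iterate is standard in repeated games (Freund & Schapire, 1999). Conservative bandits are due to Wu et al. (2016), and we count baseline rounds as Kazerouni et al. (2017) do.

## 3 Contextual Bandits with Knapsacks

There are $K$ arms, $d$ resources with budget $B>0$ each, and a horizon $T\ge3$. In round $t$ the learner sees features $x_t(a)\in[0,1]^m$ and picks $a_t$. It receives a reward $r_t\in[0,1]$ and a consumption $\mathbf v_t\in[0,1]^d$. Arm $0$ is the no-op, with zero features, reward and consumption. We write $x_t=x_t(a_t)$, and $\mathbb E_t$ for expectation given the history before round $t$.

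**Assumption 3.1.** *The context $X_t=(x_t(a))_a$ is drawn from a fixed distribution $\mathcal D$, independently of the past. There are $\mu_*\in[0,1]^m$ and $W_*\in[0,1]^{m\times d}$ such that, whichever arm is chosen, $r_t$ and $\mathbf v_t$ have conditional means $\mu_*^\top x_t$ and $W_*^\top x_t$.*

Let $\pi^*$ be the best static randomized policy whose expected consumption per round is at most $\frac BT\mathbb 1$. Let $\mathrm{OPT}$ be $T$ times its expected reward. If $\tau\le T$ is the last round played, the regret is
$$\mathtt{Reg}_{\mathtt{BwK}}(T)=\mathrm{OPT}-\sum_{t\le\tau}r_t .$$

### 3.1 Algorithm

Let $\Omega=\{\theta\in\mathbb R^d:\theta\ge0,\ \|\theta\|_1\le1\}$ and $g_t(\theta)=\theta^\top(\mathbf v_t-\frac BT\mathbb 1)$. The least-squares estimates are
$$V_t=I+\sum_{i<t}x_ix_i^\top,\qquad \hat\mu_t=V_t^{-1}\sum_{i<t}x_ir_i,\qquad \hat W_t=V_t^{-1}\sum_{i<t}x_i\mathbf v_i^\top .$$

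> **Algorithm 1: `LinCBwK-TS` (Deb et al., 2025).** The input is $Z$ with $\frac{\mathrm{OPT}}B\le Z\le\mathcal O(\frac{\mathrm{OPT}}B+1)$. In round $t$:
> 1. Get $\theta_t\in\Omega$ from an online learner that has seen $g_1,\dots,g_{t-1}$.
> 2. Draw independently $\tilde\mu_t\sim\mathcal N(\hat\mu_t,v_t^2V_t^{-1})$ and $\tilde w_t\sim\mathcal N(\hat W_t\theta_t,v_t^2V_t^{-1})$.
> 3. Play the first $a\in\{0,\dots,K\}$ that maximizes $x_t(a)^\top(\tilde\mu_t-Z\tilde w_t)$.
> 4. Stop if the total consumption of some resource has reached $B$.

Three details of the original pseudocode need a comment.

- **Covariance.** It prints $V_t$ in place of $V_t^{-1}$. The original analysis uses the inverse.
- **No-op.** The model's no-op must take part in the maximization. Otherwise, take $B=T/2$ and one unit-cost arm whose context reveals a fair $0/1$ reward. Then $\mathrm{OPT}=T/2$, but forced play earns about $T/4$.
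- **Scale.** The algorithm and theorem leave $v_t$ unspecified. We take $v_t^2=m\log(t/\delta)+\log d$. Their Lemma 3.1 omits the term $\log d$. Our proof covers that choice too, with different constants, whenever $d\le(T/\delta)^{\mathcal O(m)}$.

**Assumption 3.2 (Dual Regret).** $\max_{\theta\in\Omega}\sum_{t\le\tau}g_t(\theta)-\sum_{t\le\tau}g_t(\theta_t)\le\mathcal O(\sqrt{T\log 2d})$.

Exponential weights on the $d+1$ vertices of $\Omega$ satisfies this assumption.

### 3.2 Regret Bound for `LinCBwK-TS`

> **Theorem 3.1: Regret of `LinCBwK-TS`.** *Let $\delta\in(0,1)$. Under Assumptions 3.1 and 3.2, with probability at least $1-\delta$,*
> $$\mathtt{Reg}_{\mathtt{BwK}}(T)\le\mathcal O\left(\Big(\frac{\mathrm{OPT}}B+1\Big)m\sqrt{T\log(dT/\delta)\log(TK)}\right).$$

**Remark 3.1.** *For the $\tilde{\mathcal O}$ rate one can stop after Step 2 and bound $\Gamma$ by a Gaussian tail estimate, (1) and (8). Steps 3 and 4 serve only to save a factor $\sqrt{\log T}$.*

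*Proof.* The three lemmas are proved in Appendix A. We write $\lesssim$ for inequality up to a constant, $\|x\|_S^2=x^\top Sx$, and
$$v=v_T,\qquad \gamma=5v\sqrt{\log(TK)},\qquad R=\gamma\sqrt{mT},\qquad h=\log T,\qquad \psi(y)=\min\{h,y^+\}.$$
It suffices to show $\mathtt{Reg}_{\mathtt{BwK}}(T)\lesssim(1+Z)R$. The regret is at most $T$, so we may assume $R\le T$. Then $m\gamma^2=R^2/T\le R$. Also $1\le h\le\gamma$.

Let $s_t=\|x_t\|_{V_t^{-1}}$. Since $\operatorname{tr}V_t\le mt$ and $\det V_{t+1}=(1+s_t^2)\det V_t$, we have the usual potential bounds
$$\log\det V_t\le m\log t,\qquad \sum_{t\le\tau}\min\{1,s_t^2\}\le2m\log(T+1).\tag{1}$$
For responses in $[0,1]$ and $\|\mu_*\|_2\le\sqrt m$, Theorem 2 of Abbasi-Yadkori et al. (2011) states that, with probability at least $1-\delta'$, for all $t$,
$$\|\hat\mu_t-\mu_*\|_{V_t}\le\sqrt m+\tfrac12\sqrt{\log\det V_t+2\log(1/\delta')}.\tag{2}$$
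Apply it to $\hat\mu_t$ and to each column of $\hat W_t$, with $\delta'=\delta/(3d+3)$. With probability at least $1-\delta/3$, all these errors are at most $3v$. We work on this event. The errors of round $t$ are fixed before that round begins, so their bound can be used inside $\mathbb E_t$.

Define the Lagrangian and the normalized gaps by
$$\ell^\theta(x)=\mu_*^\top x-Z\theta^\top\big(W_*^\top x-\tfrac BT\mathbb 1\big),\qquad \Delta_t^\theta(a)=\frac{\max_{a'}\ell^\theta(x_t(a'))-\ell^\theta(x_t(a))}{1+Z}\in[0,1].$$
Then $a_t$ maximizes $x_t(a)^\top\zeta_t-\Delta_t^{\theta_t}(a)$, where
$$\zeta_t=\frac{(\tilde\mu_t-\mu_*)-Z(\tilde w_t-W_*\theta_t)}{1+Z}.$$
Given the past, $\zeta_t$ is independent of $X_t$ and has law $\mathcal N(b_t,\sigma_t^2V_t^{-1})$, with $\sigma_t=v_t\sqrt{1+Z^2}/(1+Z)$. For $t\ge\sqrt T$,
$$\|b_t\|_{V_t}\le3v,\qquad v/2\le\sigma_t\le v.\tag{3}$$
The proof tracks the overestimate of the played arm:
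$$e_t=x_t^\top\zeta_t,\qquad P_t=\mathbb E_t\psi(e_t),\qquad \Gamma=\sum_{t\le\tau}P_t .$$

**1. A Single Round.**

**Lemma 3.1.** *Fix finitely many vectors $x_a$ and gaps $\Delta_a\ge0$ with $\min_a\Delta_a=0$. Let $\zeta\sim\mathcal N(b,S)$, where $|x_a^\top b|\le6\|x_a\|_S$ for all $a$. Let $A$ maximize $x_a^\top\zeta-\Delta_a$, and put $e=x_A^\top\zeta$. There is an absolute constant $C$ such that every nondecreasing subadditive $f:\mathbb R\to[0,\infty)$ satisfies the following.*

*(i) $\mathbb Ef(\Delta_A)\le C\,\mathbb Ef(e)$.*

*(ii) If $\xi$ is a centered Gaussian with covariance $\preceq S$, and $A'$ is a random arm that may depend on $\xi$ in any way, then*
$$\mathbb Ef(x_{A'}^\top\xi)\le C\big(\mathbb Ef(\Delta_{A'})+\mathbb Ef(e)\big).$$

For $\theta\in\Omega$, let $\rho_t(\theta)=\mathbb E_t\Delta_t^\theta(a_t)\ge0$. By (3), we can apply part (i) given $X_t$, with $f=\psi$. This gives $\rho_t(\theta_t)\le CP_t$ for $t\ge\sqrt T$.

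**2. The Dual Player.**

**Lemma 3.2.** *With probability at least $1-\delta/3$,*
$$\max\Big\{\frac{\mathtt{Reg}_{\mathtt{BwK}}(T)}{1+Z},\ \frac1\tau\sum_{n,t\le\tau}\rho_t(\theta_n)\Big\}\le\sum_{t\le\tau}\rho_t(\theta_t)+\mathcal O(R).$$

Combining this with Step 1 gives, for some constant $C_1$,
$$\mathtt{Reg}_{\mathtt{BwK}}(T)\lesssim(1+Z)(\Gamma+R),\qquad \frac1T\sum_{n,t\le\tau}\big(\rho_t(\theta_n)+P_n\big)\le C_1(\Gamma+R).\tag{4}$$
It remains to prove $\Gamma\lesssim R$.

**3. Splitting the Noise.** We split the noise into a part that is small compared with earlier rounds and a part whose widths telescope without a factor $\log T$.

Put $\lambda=1/(4CC_1)$. For $t\in[N,2N)$, with $N$ a power of two, define
$$\epsilon=\lambda N/T,\qquad J_t=(V_t+4\epsilon^{-2}V_N)^{-1},\qquad u_t=\|x_t\|_{V_t^{-1}-J_t}\le s_t .$$
Given the past, write $\zeta_t=b_t+\xi_t+\eta_t$. Here $\xi_t\sim\mathcal N(0,\sigma_t^2J_t)$ and $\eta_t\sim\mathcal N(0,\sigma_t^2(V_t^{-1}-J_t))$ are independent of each other and of $X_t$. Assign round $t$ the cost
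$$c_t=\begin{cases}h&\text{if }\gamma s_t>h,\\ 3vs_t+\gamma u_t&\text{otherwise,}\end{cases}\qquad\qquad \bar c_t=\mathbb E_tc_t+h/T .$$

**Lemma 3.3.** *With probability at least $1-\delta/3$, we have $\sum_{t\le\tau}\bar c_t\lesssim R$.*

With probability at least $1-1/T$, none of $K$ centered Gaussians exceeds $\sqrt{2\log(TK)}$ times its standard deviation. So for $t\ge\sqrt T$, each of the inequalities $x_t^\top(b_t+\eta_t)\le3vs_t+\gamma u_t$ and $e_t\le\gamma s_t$ fails with conditional probability at most $1/T$. Since $\psi$ is subadditive and at most $h$,
$$P_t\le\bar c_t+\mathbb E_t\psi(x_t^\top\xi_t),\qquad h\,\mathbb P_t(e_t>h)\le\bar c_t.\tag{5}$$

**4. Bounding $\Gamma$ by Half of Itself.** Let $4\sqrt T\le t\le\tau$ with $t\in[N,2N)$, and let $n\in[N/2,N)$. Then $n\ge\sqrt T$. By (3), the covariance of $\xi_t/\epsilon$ is at most $\frac{v^2}4V_N^{-1}\preceq\sigma_n^2V_n^{-1}$.

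Apply Lemma 3.1(ii) to the sampler of round $n$ run afresh on the context $X_t$. That is, use the gaps $\Delta_t^{\theta_n}$ and the law $\mathcal N(b_n,\sigma_n^2V_n^{-1})$, with $A'=a_t$, $\xi=\xi_t/\epsilon$ and $f(y)=\psi(\epsilon y)$. Both $X_t$ and $X_n$ have law $\mathcal D$, so the term $\mathbb Ef(e)$, averaged over $X_t$, equals $\mathbb E_nf(e_n)$. Since $f(y)\le\epsilon\psi(y)+h\mathbf 1\{y>h\}$, the second part of (5) gives
$$\mathbb E_t\psi(x_t^\top\xi_t)\le C\big(\epsilon\rho_t(\theta_n)+\epsilon P_n+\bar c_n\big).\tag{6}$$

Average (6) over the $N/2$ values of $n$, insert the result in (5), and sum over $t$. Each $\bar c_n$ is used by at most $N$ rounds, with weight $2C/N$ each. Rounds before $4\sqrt T$ contribute at most $4h\sqrt T\le4R$. Thus
$$\Gamma\le4R+(1+4C)\sum_{t\le\tau}\bar c_t+\frac{2C\lambda}T\sum_{n,t\le\tau}\big(\rho_t(\theta_n)+P_n\big)\le\mathcal O(R)+\frac\Gamma2,$$
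by Lemma 3.3, (4) and the choice of $\lambda$. Hence $\Gamma\lesssim R$, and (4) proves the bound. The three failure probabilities sum to $\delta$. □

## 4 Contextual Conservative Bandits

Rewards are linear as before. There are now no resources and no no-op, and the contexts may depend on the past. Let $\Delta_t=\max_a\mu_*^\top x_t(a)-\mu_*^\top x_t$ and $\mathtt{Reg}_{\mathtt{CCB}}(T)=\sum_{t\le T}\Delta_t$.

**Assumption 4.1.** *Each round has a baseline arm with known mean reward $y_t\ge r_l>0$. Its gap to the best arm lies in $[\Delta_l,\Delta_h]$, where $\Delta_l\ge0$.*

For a given $\alpha\in(0,1)$, the *performance constraint* requires $\sum_{i\le t}\mu_*^\top x_i\ge(1-\alpha)\sum_{i\le t}y_i$ for every $t$.

### 4.1 Algorithm

The safety test (7) of Deb et al. credits the proposed arm with its sampled reward, and subtracts confidence widths only for past rounds. Their Theorem 4.1 therefore fails as printed. Take features $(1,0)$ and $(0,1)$, let $\mu_*=(1,0)$, and let the first arm be the baseline. For $\delta\le0.07$, the first sample has first coordinate at most $0$ and second coordinate at least $1$ with probability above $0.07$. The test then accepts an arm of reward zero.

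We change the test as follows. Let $\mathcal S_t$ be the set of sampling rounds up to $t$, and form $V_t$ and $\hat\mu_t$ from $\mathcal S_{t-1}$. Keep their scale $v_t=3\sqrt{m\log(t/\delta)}$, and put $L_i=(x_i^\top\hat\mu_i-v_is_i)^+$.

> **Algorithm 2: `LinCCB-TS` with a corrected test.** In round $t$, check whether
> $$\sum_{i\in\mathcal S_{t-1}}L_i+\sum_{i<t,\ i\notin\mathcal S_{t-1}}y_i\ \ge\ (1-\alpha)\sum_{i\le t}y_i.\tag{7}$$
> If so, draw $\tilde\mu_t\sim\mathcal N(\hat\mu_t,v_t^2V_t^{-1})$ and play an arm maximizing $x_t(a)^\top\tilde\mu_t$. Otherwise play the baseline.

### 4.2 Regret Bound for the Corrected `LinCCB-TS`

> **Theorem 4.1: Regret of Algorithm 2.** *Let $0<\delta\le1/3$, $k=\min\{m,\log2K\}$ and $\Lambda=m^2k\log T\log(T/\delta)$. Under Assumption 4.1, with probability at least $1-\delta$, Algorithm 2 meets the performance constraint and*
> $$\mathtt{Reg}_{\mathtt{CCB}}(T)\lesssim\sqrt{\Lambda T}+\frac{\Lambda\Delta_h}{\alpha r_l(\alpha r_l+\Delta_l)}.$$

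*Proof.*

**1. Sampling Rounds.** Appendix B derives the next lemma from Lemma 3.1(i).

**Lemma 4.1.** *With probability at least $1-\delta$, we have $L_i\le\mu_*^\top x_i$ for all $i\in\mathcal S_T$, and for all $t\le T$,*
$$\sum_{i\in\mathcal S_t}\big(\Delta_i+\mu_*^\top x_i-L_i\big)\lesssim\sqrt{\Lambda|\mathcal S_t|}.$$

**2. Baseline Rounds.** Suppose there are $n^c\ge1$ baseline rounds. Let $t$ be the last one and $n=|\mathcal S_{t-1}|$. Since (7) fails at $t$,
$$\alpha r_l(n+n^c)\le y_t+\sum_{i\in\mathcal S_{t-1}}(y_i-L_i)\le1-n\Delta_l+\mathcal O(\sqrt{\Lambda n}).$$
Maximizing over $n$ gives $\alpha r_ln^c\lesssim\Lambda/(\alpha r_l+\Delta_l)$. The regret is at most $\mathcal O(\sqrt{\Lambda T})+n^c\Delta_h$.

**3. Performance Constraint.** In a sampling round it follows from (7), because $L_i\le\mu_*^\top x_i$ and mean rewards are nonnegative. A baseline round preserves it. □

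## 5 Conclusion

The overestimate of the played arm controls both the regret of TS and the noise that any other selection rule can collect. The first fact replaces the saturated-arm analysis. The second, combined with i.i.d. contexts and the dual regret bound, gives the logarithmic factors stated by Deb et al. (2025). We leave open whether their scale $v_t^2=m\log(t/\delta)$ suffices when $\log d$ is much larger than $m\log(T/\delta)$.

## Broader Impact Statement

This work is theoretical. Implementations that rely on the conservative guarantee should take account of the example in Section 4.1.

# Supplementary Materials

## A Regret Bound for `LinCBwK-TS`

*Proof of Lemma 3.1.* Let $G$ denote a standard normal variable, and set
$$M(z)=\max_a\,(x_a^\top z-\Delta_a),\qquad q=\max_a\,(\|x_a\|_S-\Delta_a)\ge0 .$$
Then $M(\zeta)=e-\Delta_A\le e$. An arm attaining $q$ has $x_a^\top\zeta\ge\|x_a\|_S$ with probability at least $p=\mathbb P(G\ge7)$, and in that case $e\ge q$. Hence $f(q)\le\mathbb Ef(e)/p$. Monotonicity and subadditivity also give $f(cy)\le(1+c)f(y)$ for $c,y\ge0$.

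(i) An arm $a^*$ of gap zero has $\|x_{a^*}\|_S\le q$. Therefore
$$\Delta_A\le e-x_{a^*}^\top\zeta\le e+(6+|G|)\,q .$$
Apply $f$ and take expectations.

(ii) Draw $\eta\sim\mathcal N(0,S-\operatorname{Cov}\xi)$ independently of $(A',\xi)$. Both vectors $\zeta^\pm=b+\xi\pm\eta$ have the law of $\zeta$, and their average is $b+\xi$. Therefore
$$x_{A'}^\top\xi\le\max_\pm x_{A'}^\top\zeta^\pm+6\|x_{A'}\|_S\le\max_\pm M(\zeta^\pm)+7\Delta_{A'}+6q .$$
Apply $f$ and take expectations, using $\mathbb Ef(\max_\pm M(\zeta^\pm))\le2\,\mathbb Ef(e)$. □

*Proof of Lemma 3.2.* Let $D(\theta)=\mathbb E_{X\sim\mathcal D}\max_a\ell^\theta(x(a))$. Comparison with the feasible policy $\pi^*$ gives $D(\theta)\ge\mathrm{OPT}/T$. For every $\theta\in\Omega$,
$$(1+Z)\rho_t(\theta)=D(\theta)-\mathbb E_tr_t+Z\theta^\top\big(\mathbb E_t\mathbf v_t-\tfrac BT\mathbb 1\big).$$

For adapted $z_t\in[0,1]$, the maximal Azuma–Hoeffding inequality gives $|\sum_{t\le\tau}(z_t-\mathbb E_tz_t)|\le\sqrt{2T\log(2/\delta')}$ with probability at least $1-\delta'$. Apply it with $\delta'=\delta/(3d+6)$ to $r_t$, to $\theta_t^\top\mathbf v_t$ and to each coordinate of $\mathbf v_t$. All deviations are $\mathcal O(R)$.

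Put $Y=\sum_{t\le\tau}(D(\theta_t)-r_t)$ and $\bar\theta=\frac1\tau\sum_{n\le\tau}\theta_n$. Up to errors $\mathcal O((1+Z)R)$,
$$(1+Z)\sum_{t\le\tau}\rho_t(\theta_t)=Y+Z\sum_{t\le\tau}g_t(\theta_t),\qquad \frac{1+Z}\tau\sum_{n,t\le\tau}\rho_t(\theta_n)=Y+Z\sum_{t\le\tau}g_t(\bar\theta).$$

Let $\theta'=0$ if $\tau=T$. Otherwise let $\theta'$ be the unit vector of an exhausted resource. In both cases $\sum_{t\le\tau}g_t(\theta')\ge(1-\tau/T)B$. Since $ZB\ge\mathrm{OPT}$,
$$\mathtt{Reg}_{\mathtt{BwK}}(T)\le Y+(1-\tau/T)\,\mathrm{OPT}\le Y+Z\sum_{t\le\tau}g_t(\theta').$$
Now apply Assumption 3.2 with the comparators $\bar\theta$ and $\theta'$. □

*Proof of Lemma 3.3.* We first show that $\sum_{t\le\tau}c_t\lesssim R$ on every trajectory.

A round with $\gamma s_t>h$ adds at least $h^2/\gamma^2$ to the sum in (1). Such rounds therefore cost $\mathcal O(m\gamma^2)\le\mathcal O(R)$ in total.

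All other rounds have $s_t\le1$. By (1) and Cauchy–Schwarz, their terms $3vs_t$ sum to $\mathcal O(v\sqrt{mT\log T})\le\mathcal O(R)$.

For their terms $\gamma u_t$, fix a block $[N,2N)$ and let
$$\Phi_t=\log\det(V_t+4\epsilon^{-2}V_N)-\log\det V_t\ge0 .$$
Then $\Phi_N=m\log(1+4\epsilon^{-2})\lesssim m\sqrt{T/N}$. The rank-one determinant formula gives
$$\Phi_t-\Phi_{t+1}=\log\frac{1+s_t^2}{1+s_t^2-u_t^2}\ge\frac{u_t^2}{1+s_t^2}.$$
Over the rounds of the block with $s_t\le1$, Cauchy–Schwarz now gives $\sum u_t\le\sqrt{2N\Phi_N}\lesssim\sqrt{mT}\,(N/T)^{1/4}$. Summing over powers of two $N\le T$, the terms $\gamma u_t$ total $\mathcal O(R)$.

Finally, we pass to conditional means in the standard way. For adapted $z_t\in[0,1]$, the inequality $\exp(-z)\le1-z/2$ shows that $\exp\sum_t(\frac12\mathbb E_tz_t-z_t)$ is a supermartingale. By Markov's inequality at time $\tau$, with probability at least $1-\delta/3$,
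$$\sum_{t\le\tau}\mathbb E_tz_t\le2\sum_{t\le\tau}z_t+2\log(3/\delta).\tag{8}$$
Take $z_t=c_t/(2h)$, and use $h\log(3/\delta)\le\gamma^2\le R$. □

## B Regret Bound for the Corrected `LinCCB-TS`

*Proof of Lemma 4.1.* By (2), with probability at least $1-\delta/2$, we have $\|\hat\mu_i-\mu_*\|_{V_i}\le v_i$ for all $i$. Then $0\le\mu_*^\top x_i-L_i\le\min\{1,2v_Ts_i\}$. By (1), these terms sum to $\mathcal O(\sqrt{\Lambda n})$ over the first $n$ sampling rounds.

To bound the gaps, condition on the past, the current context and the baseline. These determine the outcome of (7), so the sample in a sampling round is still Gaussian. Let $G_i$ be one plus the largest absolute value of the standardized variables $x_i(a)^\top(\tilde\mu_i-\hat\mu_i)$, counting zero features as $0$. Its second moment is $\mathcal O(m)$ by Cauchy–Schwarz and $\mathcal O(\log2K)$ by a union bound, so it is $\mathcal O(k)$.

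The played arm has error $e_i=x_i^\top(\tilde\mu_i-\mu_*)\le v_Ts_iG_i$. Hence, for every $w>0$,
$$\min\{1,e_i^+\}\le\min\{1,ws_i^2\}+v_T^2G_i^2/w .$$
By Lemma 3.1(i) with $f(y)=\min\{1,y^+\}$, the bounded variable $\Delta_i-C\min\{1,ws_i^2\}$ has conditional mean at most $\mathcal O(v_T^2k/w)$ whenever the confidence bound of round $i$ holds. Replace this variable by zero when that bound fails.

For each $n\le T$, take $w=v_T\sqrt{kn/(m\log T)}\ge1$. Apply Azuma–Hoeffding to the first $n$ sampling rounds, padded with zeros if there are fewer, with failure probability $\delta/(2T)$. Together with (1), this gives
$$\sum\Delta_i\lesssim wm\log T+\frac{nv_T^2k}w+\sqrt{n\log(T/\delta)}\lesssim\sqrt{\Lambda n},$$
where the sum is over those rounds. A union bound over $n$ completes the proof. □
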